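# SealedPay: Private Bonuses and the Limits of the Price of Fixed Organization

Claude

*Autonomous unpublished manuscript*

## Abstract

StructPay (Anonymous, 2026) shows that reliable effort on an uncut chain of $n$ services can cost $\Omega(n)$ times as much as on a restructured workflow. We determine how much of this gap survives when bonuses are drawn by lottery and offered privately. We assume that each service's deviation tolerance holds conditional on its own offer, and that services coordinate independently of the draw. On every acyclic workflow whose checks involve at most $k\ge2$ services, with arbitrary heterogeneous parameters, private offers achieve expected commitment $O(\log k)$ times a full-separation benchmark. A homogeneous example shows that $\log k$ is necessary. On the homogeneous chain, a constant factor is achievable with the budget respected in every draw. If only $K\ge2$ distinct bonus amounts are allowed on that chain, and the other parameters are fixed, the factor is a $(K-1)$-fold iterated logarithm of $n$. We find its exact leading constant. In StructPay's scaling regime, independent lotteries still pay the factor $\Theta(n)$, and we give the tight tradeoff between correlation and cost.

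## 1 Introduction

A service has little reason to work when its output depends on a predecessor who shirks. StructPay (Anonymous, 2026) prices this effect under the worst approximate coarse correlated equilibrium (CCE). Consider $n$ identical services with effort cost $c$, tolerance $\varepsilon\ge c\delta$ and failure target $\delta\le1/4$. A chain cut into $s$ modules needs bonus commitment $\Theta(\varepsilon n^3/(\delta s))$. This law yields StructPay's square-root organizational scale and its $\Omega(n)$ price of fixed organization. It leaves two problems open.

**Problem 1: the source of the gap.** The lower bound covers every public bonus vector. Its worst equilibrium has each service stop whenever its predecessor stops. A service that does not know its neighbors' bonuses may be unable to follow them so closely. The gap might therefore be a cost of public pay that can be avoided without restructuring.

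**Problem 2: the limits of private pay.** Even with private offers, the principal may face a hard budget, a short list of permitted amounts, or a limit on correlation between offers. Checks may also involve many services. Each restriction calls for a lower bound against every permitted lottery.

We address both problems with **SealedPay**, a family of private lotteries, and with matching lower bounds. A rare, very large offer secures effort by its holders. Each more common offer leaves its holder a substantial chance of having a neighbor with the next rarer offer. Our contributions are:

- **The price of fixed organization under private offers.** In expected commitment, the worst-case ratio to the full-separation benchmark is $\Theta(\log k)$ over acyclic workflows with checks of size at most $k$. It does not depend on size, depth or heterogeneity (Theorem 1).
- **A correlation law.** On the homogeneous chain with $\delta\le1/4$ and $\varepsilon\ge c\delta$, the ratio is $\Theta(1+n/\Gamma)$, where $\Gamma$ bounds the likelihood ratio of adjacent offers. This also holds for hard budgets (Theorem 2).
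- **A sharp pay-grade law.** On homogeneous paths with long modules and fixed parameters, each additional bonus amount applies one more logarithm to the ratio. The leading constant is determined by the root of $r\ln r=r+1$ (Theorem 3).

## 2 Related work

**Team production and private pay.** Winter (2004) studies unique implementation of effort with public bonuses. The closest idea to ours is due to Halac et al. (2021, 2022), who lower its cost through private random offers. Morris et al. (2024) study the related information-design problem. These works assume exact best responses. At zero tolerance, public bonuses already make an acyclic workflow as cheap as a separated one, so the gap studied here does not arise. With positive tolerance, every step of an unraveling argument adds failure probability. Our results measure the least cost of controlling that accumulation.

**Contract optimization.** Cacciamani et al. (2024) show that randomized contracts can be unboundedly better when the principal selects the equilibrium. Dütting et al. (2025) give guarantees in every CCE for deterministic contracts with submodular rewards. Dütting et al. (2026) bound the loss from publicly disclosing a production state, under principal-preferred equilibria. We consider complementary production, private offers and the worst approximate equilibrium.

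**Contagion and proof tools.** Ladders of increasingly rare types go back to Rubinstein (1989), and Kajii & Morris (1997) bound how far contagion can spread. Our Proposition 4 bounds its rate. Our equilibrium notion is an approximate form of correlated equilibrium in the agent normal form (Forges, 1993); Hartline et al. (2015) connect such notions to no-regret learning. The dyadic sampling in Theorem 1 borrows from radio broadcast upper and lower bounds (Bar-Yehuda et al., 1992; Alon et al., 1991). Our threshold witnesses extend StructPay's prefix witness, and their constraints have the form of a graph eikonal equation (Calder & Ettehad, 2022).

## 3 Problem setup

Service $i\in[n]$ chooses effort $a_i\in\{0,1\}$ at cost $c_ia_i$, where $c_i>0$. Its check involves a set $S_i\subseteq\{1,\dots,i\}$ containing $i$. The check has weight $d_i>0$, with $\sum_id_i=1$. Success probability and utility are

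$$p(a)=\sum_i d_i\prod_{h\in S_i}a_h,\qquad u_i=b_i\,p(a)-c_ia_i .$$

The *width* is $\max_i|S_i|$. StructPay's workflows are *paths*: $S_i=\{i\}$ at the $s$ module roots and $S_i=\{i-1,i\}$ elsewhere. The *chain* has $s=1$.

A *private contract* specifies a publicly known, finitely supported distribution of labels $t=(t_1,\dots,t_n)$ and bonuses $b_i(t_i)\ge0$. Service $i$ sees only $t_i$. An *offer* is a pair $v=(i,t_i)$, with probability $\pi_v>0$ and bonus $b_v$. Different labels may carry the same bonus.

A *plan* $\sigma$ assigns an action $\sigma_v$ to every offer. Given tolerances $\varepsilon_i>0$, an *equilibrium* is a random plan, independent of $t$, such that

$$\mathbb E[u_i(x,a_{-i})-u_i(a)\mid t_i]\le\varepsilon_i\quad\text{for all } i,\ t_i\text{ and }x\in\{0,1\}. \tag{1}$$

The plan may correlate all services arbitrarily. With one label per service, the contract is *public* and (1) is exactly StructPay's approximate CCE. A contract is *reliable* if every equilibrium has risk $\mathbb E[1-p(a)]\le\delta$, where $0<\delta<1$.

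The *expected commitment* is $\sum_v\pi_vb_v$. The *hard commitment* is the maximum of $\sum_ib_i(t_i)$ over all draws. We compare both with

$$B_{\rm sep}=\sum_i b_i^0=\sum_i\frac{c_i}{d_i}+\frac1\delta\Big(\sum_i\sqrt{\varepsilon_i}\Big)^2,\qquad b_i^0=\frac{c_i}{d_i}+\frac{\sqrt{\varepsilon_i}}{\delta}\sum_h\sqrt{\varepsilon_h}. \tag{2}$$

By StructPay's exact-risk formula (its Theorem 1), $b^0$ is reliable once every dependency is removed. By Cauchy–Schwarz, it is the cheapest such public contract when $\delta<\min_id_i$. The benchmark charges nothing for restructuring.

An instance is *homogeneous* if $d_i=1/n$, $c_i=c$ and $\varepsilon_i=\varepsilon$. Then $B_{\rm sep}=n^2(c+\varepsilon/\delta)$. The *scaling regime* adds $\delta\le1/4$ and $\varepsilon\ge c\delta$. In that regime, StructPay's Theorem 3 places the optimal public commitment with $s$ modules between $3/16$ and $5$ times $\varepsilon n^3/(\delta s)$.

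## 4 SealedPay: Designing the private offers

Both constructions use levels $0,\dots,L$ as labels. Level $0$ is rare and highly paid.

**Layered lottery for general workflows.** For width at most $k\ge2$, put $M=\lceil\log_2k\rceil$. Draw $J\in\{1,\dots,L\}$ with probabilities $P_j\propto16^j$. Independently draw $\ell$ uniformly from $\{0,\dots,M\}$. Each service then independently receives level $J$ with probability $2^{-\ell}$, and level $J-1$ otherwise.

**Cyclic lottery for paths.** Let $r=3.591\ldots$ solve $r\ln r=r+1$, and fix an odd period $N\ge3$. Set $A_0=1$ and $A_j=\lfloor rA_{j-1}\rfloor$. Stop at the first $L$ with $A_0+\dots+A_{L-1}\ge(N-1)/2$, and lower $A_{L-1}$ to obtain equality.

Form a directed multigraph on the levels. It has one loop at $0$ and $A_j$ arcs in each direction between $j$ and $j+1$, for $0\le j<L$. An Euler circuit gives a cyclic word of $N$ levels. The services in a module receive consecutive letters of this word, from a uniformly random starting position. A module of length at most $N$ never costs more than one period, which gives a hard budget.

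## 5 The cost of reliability under private offers

We first determine what private offers can achieve, then restrict their correlation and their number of amounts.

**The price of fixed organization.**

**Theorem 1 (Width law).**

*(a) Every workflow of width at most $k\ge2$ has a reliable private contract with expected commitment at most $C\log_2k\cdot B_{\rm sep}$, for an absolute constant $C$. The contract remains reliable if each offer $v=(i,t_i)$ has the larger tolerance $\varepsilon_i/\sqrt{\pi_v}$.*

*(b) For each $k\ge9$, there is a homogeneous workflow of width $k$ on which, throughout the scaling regime, every reliable private contract has expected commitment at least $C'\log_2k\cdot B_{\rm sep}$. Here $C'>0$ is absolute.*

Every StructPay instance with positive tolerances is covered by part (a) with $k=2$. Its uncut chain is therefore within a constant factor of $B_{\rm sep}$ in expected commitment. The proof is in Appendix B.

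**The need for correlation.** For $\Gamma\ge1$, call a contract on the chain *$\Gamma$-correlated* if

$$\Pr(t_i=x,\ t_{i+1}=y)\le\Gamma\Pr(t_i=x)\Pr(t_{i+1}=y)\quad\text{for all }i,x,y.$$

**Theorem 2 (Correlation law).** *Consider the homogeneous chain with $n\ge2$.*

*(a) Some reliable private contract has hard commitment $O(B_{\rm sep})$.*

*(b) In the scaling regime, the infimum commitment of reliable $\Gamma$-correlated contracts, expected or hard, is*

$$\Theta\big((1+n/\Gamma)\,B_{\rm sep}\big).$$

*All implied constants are absolute.*

Independent lotteries have $\Gamma=1$, so they save at most a constant factor over public bonuses in this regime. The proof is in Appendix C.

**The number of bonus amounts.** Write $\ln^{(j)}$ for the $j$-fold iterated logarithm.

**Theorem 3 (Pay-grade law).** *Fix $\varepsilon/c>0$, $\delta\in(0,1)$ and $K\ge2$. Consider homogeneous paths with $s$ modules, and reliable private contracts using at most $K$ distinct bonus amounts across all services and draws. As $n/s\to\infty$, the infimum commitment over these paths and contracts, expected or hard, is*

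$$(1+o(1))\;\frac r2\cdot\frac{n^2c}{\ln(1+c\delta/\varepsilon)}\cdot\ln^{(K-1)}(n/s). \tag{3}$$

Two privately offered amounts thus replace the factor $n$ by $\ln n$, and three replace it by $\ln\ln n$. The lower bound comes from a constraint on the bonus distribution of every reliable contract.

**Proposition 4 (Necessary bonus tail).** *Take a reliable private contract on a homogeneous path with $s$ modules. Let $\beta$ be the bonus of a uniformly random service, divided by $nc$. Put $\eta=\varepsilon/c$ and $\tau=(2/r)\ln(1+\delta/\eta)$. There is $\kappa=\kappa(\eta,\delta)>0$ such that*

$$\Pr(\beta>H)+\frac sn\ \ge\ \frac{\kappa\,e^{-\tau H}}{1+H}\quad\text{for all }H\ge0. \tag{4}$$

*Moreover, $\max\beta\ge\eta(1-\delta)n/(2s)$.*

Both results are proved in Appendix D.

**Consequences for organization.** StructPay's separation family has $\delta=1/10$, $c=1/(16n^3)$, $\varepsilon=c\delta$ and a fee of $1/(16n^2)$ per cut. Full separation costs $(3n-1)/(16n^2)$ including fees. By (8) below, no private contract on any path improves on this by more than a constant factor. The ratio of uncut to jointly optimized cost on this family is therefore as follows.

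| Permitted contracts | Price of fixed organization |
|---|---|
| Public (StructPay) | $\Theta(n)$ |
| Private and independent | $\Theta(n)$ |
| Private and $\Gamma$-correlated | $\Theta(1+n/\Gamma)$ |
| Private, with a fixed number $K\ge2$ of amounts | $\Theta(\ln^{(K-1)}n)$ |
| Private and unrestricted | $\Theta(1)$ |

The $1/s$ return to cuts, which drives the square-root organizational scale, also disappears. In (3), using $s=n^{o(1)}$ modules does not change the leading term.

## 6 Scope and outlook

The savings depend on two features of (1).

First, the tolerance applies to each offer. Theorem 1(a) allows rare offers a much larger tolerance, but some control of each offer is needed. Suppose (1) held only on average over $t_i$. Any approximate CCE for the mean bonuses could then be played regardless of the offers, and lotteries would save nothing.

Second, the coordinating device does not see the draw. If it did, it could play the worst approximate CCE of each realized bonus vector. With probability at least $1/2$, the draw would then have to be a public contract of risk at most $2\delta$. For $\delta\le1/8$ and $\varepsilon\ge2c\delta$, this restores StructPay's lower bound up to a constant.

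Theorem 1(a) cannot hold for hard commitment on all heterogeneous instances. Take a two-service chain with $d_1=d\le1/2$, common tolerance $\varepsilon$ and costs at most $d\varepsilon/\delta$. Then $B_{\rm sep}\le6\varepsilon/\delta$. Let $b$ be the root's largest bonus, and apply Lemma 5 to the plan in which all offers shirk together with probability $\min\{1,\varepsilon/(db)\}$. Reliability requires $b\ge\varepsilon/(d\delta)$.

Our absolute constants are large, and we claim no saving at the sizes $n\le12$ used in StructPay's experiments. The optimal constant in Theorem 2(a) remains open.

## 7 Conclusion

StructPay's linear price of fixed organization persists under independent private lotteries, but correlated private offers remove it under the equilibrium notion (1). In expected commitment, the remaining worst-case price is logarithmic in the size of the largest check. On homogeneous paths, limiting the principal to a fixed number of bonus amounts costs an iterated logarithm, with a sharp constant.

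## References

N. Alon, A. Bar-Noy, N. Linial, and D. Peleg. A lower bound for radio broadcast. *Journal of Computer and System Sciences*, 43, 1991.

Anonymous. StructPay: Joint workflow and reward design for reliable agent services. Submission to ICLR 2027, 2026.

R. Bar-Yehuda, O. Goldreich, and A. Itai. On the time-complexity of broadcast in multi-hop radio networks: An exponential gap between determinism and randomization. *Journal of Computer and System Sciences*, 45, 1992.

F. Cacciamani, M. Bernasconi, M. Castiglioni, and N. Gatti. Multi-agent contract design beyond binary actions. arXiv:2402.13824, 2024.

J. Calder and M. Ettehad. Hamilton–Jacobi equations on graphs with applications to semi-supervised learning and data depth. *Journal of Machine Learning Research*, 23, 2022.

P. Dütting, T. Ezra, M. Feldman, and T. Kesselheim. Black-box lifting and robustness theorems for multi-agent contracts. arXiv:2511.19358, 2025.

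P. Dütting, Y. Li, I. Talgam-Cohen, and J. Wu. Transparency in team contracts. arXiv:2611.07494, 2026.

F. Forges. Five legitimate definitions of correlated equilibrium in games with incomplete information. *Theory and Decision*, 35, 1993.

M. Halac, E. Lipnowski, and D. Rappoport. Rank uncertainty in organizations. *American Economic Review*, 111(3):757–786, 2021.

M. Halac, E. Lipnowski, and D. Rappoport. Addressing strategic uncertainty with incentives and information. *AEA Papers and Proceedings*, 112:431–437, 2022.

J. Hartline, V. Syrgkanis, and É. Tardos. No-regret learning in Bayesian games. In *Advances in Neural Information Processing Systems*, 2015.

A. Kajii and S. Morris. The robustness of equilibria to incomplete information. *Econometrica*, 65, 1997.

S. Morris, D. Oyama, and S. Takahashi. Implementation via information design in binary-action supermodular games. *Econometrica*, 92, 2024.

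A. Rubinstein. The electronic mail game: Strategic behavior under "almost common knowledge". *American Economic Review*, 79, 1989.

E. Winter. Incentives and discrimination. *American Economic Review*, 94(3):764–773, 2004.

## A Common tools and proof roadmap

This appendix gives the witnesses used in all the lower bounds. Appendices B, C and D prove the width, correlation and pay-grade laws.

For an offer $v=(i,t_i)$ and a fixed plan $\sigma$, define the gross return to effort

$$G_v(\sigma)=b_v\,\mathbb E[p(1,a_{-i})-p(0,a_{-i})\mid t_i].$$

It is nondecreasing in $\sigma$. Write $q_v=\Pr(\sigma_v=0)$. The constraint (1) with $x=1$ is

$$\mathbb E[(1-\sigma_v)G_v(\sigma)]\le\varepsilon_i+c_iq_v. \tag{5}$$

**Lemma 5.** *Under a reliable contract, every random plan that is independent of $t$ and satisfies (5) has risk at most $\delta$.*

*Proof.* In each realized plan, repeatedly switch off a working offer with $G_v<c_i$, until none remains. No return increases during this process, and failure does not decrease. At the end, every working offer has $G_v\ge c_i$, so (1) holds for $x=0$.

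The quantity $(1-\sigma_v)(G_v-c_i)$ has not increased for offers that were already off. It has changed from zero to a negative value for switched offers. Hence (5) still holds, and the modified plan is an equilibrium with at least the original risk. ∎

**Homogeneous paths.** Put $\eta=\varepsilon/c$, $\beta_v=b_v/(nc)$ and $\bar\beta=\frac1n\sum_v\pi_v\beta_v$. Expected commitment is $n^2c\bar\beta$.

For offers $v,v'$ of adjacent services in one module, let $w_{vv'}$ be their joint probability. Add a dummy offer $o$ that always works, with $w_{vo}=\pi_v$ for each offer $v$ of a root. All other weights are zero. Sums over $v'$ include $o$, and sums over $v$ exclude it. Then $\sum_{v'}w_{vv'}\le2\pi_v$ and $\sum_vw_{vo}=s$. Constraint (5) becomes

$$\beta_v\sum_{v'}w_{vv'}\Pr(\sigma_v=0,\ \sigma_{v'}=1)\le\pi_v(\eta+q_v). \tag{6}$$

**Lemma 6 (Threshold witnesses).** *Suppose a contract on a homogeneous path is reliable. If numbers $q_v\in[0,1]$, with $q_o=0$, satisfy*

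$$\beta_v\sum_{v'}w_{vv'}(q_v-q_{v'})_+\le\pi_v(\eta+q_v)\quad\text{for all }v, \tag{7}$$

*then $\sum_v\pi_vq_v\le n\delta$.*

*Proof.* Draw $U$ uniformly from $[0,1]$, and let $v$ shirk exactly when $U<q_v$. Then (7) is (6). A shirking service fails its own check, so the risk is at least $\frac1n\sum_v\pi_vq_v$. Apply Lemma 5. ∎

The choice $q_v=\eta/(\eta+2\beta_v)$ satisfies (7). Jensen's inequality then gives $\delta\ge\eta/(\eta+2\bar\beta)$. Thus every reliable contract on a homogeneous path has

$$n^2c\bar\beta\ge(1-\delta)\,n^2\varepsilon/(2\delta). \tag{8}$$

## B Proof of the width law

### B.1 Upper bound

Use the layered lottery. Let $\pi_j>0$ be the probability that a given service receives level $j$. For $j\ge1$, it is a convex combination of $P_j$ and $P_{j+1}$, where $P_{L+1}=0$. Hence

$$\tfrac{15}{16}16^{j-L}\le P_j\le16^{j-L},\qquad \pi_j\le16P_j,\qquad \sqrt{\pi_j}/P_j\le5\cdot4^{L-j}. \tag{9}$$

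Put $\alpha=1/(4(M+1))$, and set

$$b_{i0}=\frac{5n(\varepsilon_i/\sqrt{\pi_0}+c_i)}{\alpha d_i\delta},\qquad b_{ij}=400(M+1)\,8^{L-j}\,b_i^0\quad(1\le j\le L).$$

Fix an equilibrium for the enlarged tolerances $\varepsilon_i/\sqrt{\pi_j}$. Let $a^{(j)}$ be the action profile that the plan prescribes when every service has level $j$. Put $F_j=\mathbb E[1-p(a^{(j)})]$ and $F^*=\max_jF_j$.

**Level zero.** The event $t_i=0$ implies $J=1$. Conditional on $t_i=0$, all of $S_i$ therefore has level $0$ with probability at least $(1-2^{-M})^k/(M+1)\ge\alpha$.

If $i$ is the first shirker in $a^{(0)}$, its level-zero return is at least $\alpha d_ib_{i0}$. By (5), this event has probability at most $\delta/(5n)$. Summing over $i$ gives $F_0\le\delta/5$.

**One step between levels.** Fix $j\ge1$, a plan, and a check that passes under $a^{(j-1)}$ but fails under $a^{(j)}$. Let $x\in[1,k]$ be the number of its members who shirk at level $j$.

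Condition on $J=j$ and $\ell=\lceil\log_2x\rceil$. Exactly one of these $x$ members receives level $j$ with probability

$$x2^{-\ell}(1-2^{-\ell})^{x-1}\ge\frac1{2e}>\frac16 .$$

That member is then the only shirker in the check. The expected total weight of checks that pass under $a^{(j-1)}$ and fail under $a^{(j)}$ is at least $F_j-F_{j-1}$. Therefore

$$\begin{aligned}\frac{P_j(F_j-F_{j-1})}{6(M+1)}&\le\sum_hd_h\Pr(S_h\text{ has exactly one shirker, and it has level }j)\\&=\sum_i\frac{\pi_j}{b_{ij}}\,\mathbb E[(1-\sigma_{ij})G_{ij}]\ \le\ \sum_i\frac{\sqrt{\pi_j}\,\varepsilon_i+\pi_jc_iq_{ij}}{b_{ij}} .\end{aligned}$$

By (2), $\sum_i\varepsilon_i/b_i^0\le\delta$ and $\sum_ic_iq_{ij}/b_i^0\le\sum_id_iq_{ij}\le F_j$. Using (9), we obtain

$$F_j-F_{j-1}\le\frac6{400}\big(5\cdot2^{j-L}\delta+16\cdot8^{j-L}F^*\big).$$

Summing over levels gives $F^*\le0.2\delta+0.15\delta+0.3F^*$, so $F^*\le\delta/2$. A check that fails in actual play also fails under $a^{(J-1)}$ or $a^{(J)}$. Since the plan is independent of $J$, the risk is at most $2F^*\le\delta$.

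**Commitment.** By (9), the levels $j\ge1$ cost at most

$$6400(M+1)B_{\rm sep}\sum_{j\le L}2^{j-L}\le12800(M+1)B_{\rm sep}.$$

Level zero costs $\pi_0\sum_ib_{i0}$. This tends to zero as $L\to\infty$, because $\pi_0\le16^{1-L}$. A sufficiently large finite $L$ proves Theorem 1(a). ∎

### B.2 Lower bound

Let $m=k-1\ge8$ and $n=2m$. The first $m$ services are *suppliers*, with $S_i=\{i\}$. Every other service has $S_i=\{1,\dots,m\}\cup\{i\}$. Take a reliable contract with expected commitment $B$, which is necessarily positive.

**Dual weights.** Let $R(\sigma)$ be the failure probability of a fixed plan. Consider the linear program that maximizes $\mathbb E R(\sigma)$ over random plans subject to $\mathbb E[(1-\sigma_v)G_v]\le\varepsilon$ for all $v$. It is feasible, and its value is at most $\delta$ by Lemma 5. Duality gives $\lambda_0\in\mathbb R$ and $\lambda_v\ge0$ with $\lambda_0+\varepsilon\sum_v\lambda_v\le\delta$ and

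$$R(\sigma)\le\lambda_0+\sum_v\lambda_v(1-\sigma_v)G_v(\sigma)\quad\text{for every plan }\sigma. \tag{10}$$

The all-work plan shows that $\lambda_0\ge0$. Hence $\sum_v\lambda_v\le\delta/\varepsilon$ and $\lambda_0\le1/4$.

Put $f_v=\lambda_vb_v/\pi_v$. By Cauchy–Schwarz, $\sum_v\pi_v\sqrt{f_v}\le\sqrt{B\delta/\varepsilon}$. Call an offer *light* if

$$f_v\le H:=\frac{64B\delta}{\varepsilon m^2}.$$

The expected number of suppliers whose offers are not light is at most $m/8$. So, with probability at least $3/4$, at least $m/2$ suppliers hold light offers.

**Testing every scale.** For each integer $0\le\ell\le\log_2(m/4)$, mark each supplier independently with probability $2^{-\ell}$. Let the light offers of marked suppliers shirk, and let all other offers work. Write $X_\ell$ for the number of shirkers.

Any shirking supplier fails half the total check weight. Thus

$$\mathbb ER\ge\tfrac12\cdot\tfrac34\,(1-e^{-2})>0.32 .$$

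A shirking supplier's marginal contribution to $p$ is $1/n+\frac12\mathbf 1\{X_\ell=1\}$. Averaging (10) over the marks gives

$$0.07\le H\big(\mathbb EX_\ell/n+\tfrac12\Pr(X_\ell=1)\big). \tag{11}$$

We have $\sum_\ell\mathbb EX_\ell/n\le\sum_\ell2^{-\ell-1}\le1$. Conditional on $x\ge1$ suppliers holding light offers,

$$\sum_\ell\Pr(X_\ell=1\mid x)=\sum_\ell x2^{-\ell}(1-2^{-\ell})^{x-1}\le2\int_0^1x(1-y)^{x-1}\,dy=2 .$$

The inequality compares term $\ell$ with the integral over $[2^{-\ell-1},2^{-\ell}]$.

Summing (11) over $\ell$ yields $2H\ge0.07\log_2(m/4)$. Therefore $B=\Omega\big((n^2\varepsilon/\delta)\log k\big)$. In the scaling regime $B_{\rm sep}\le2n^2\varepsilon/\delta$, which proves Theorem 1(b). ∎

## C Proof of the correlation law

### C.1 The cyclic lottery

Before the last term is lowered, $rA_{j-1}-1\le A_j\le rA_{j-1}$. Induction on $A_j-\frac1{r-1}$ gives $A_j\ge r^j(1-\frac1{r-1})\ge r^j/2$. Applying this to $A_{L-2}\le(N-1)/2$ shows that $r^{L-2}\le N-1$. That inequality also holds when $L=1$.

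Put $A_L=0$. The word has the following properties.

- Level $0$ occurs twice, and one occurrence is preceded by level $0$.
- Level $j\ge1$ occurs $A_{j-1}+A_j\le2r^j$ times. Of these occurrences, $A_{j-1}$ are preceded by level $j-1$ and $A_{j-1}$ are followed by it.

Conditional on level $j\ge1$, each neighbor therefore has level $j-1$ with probability at least $1/(1+r)$. The level frequencies satisfy

$$\pi_0=2/N,\qquad\pi_j\le2r^2\,r^{-(L-j)}. \tag{12}$$

**Lemma 7.** *Give level $j$ the normalized bonus $\beta_j$, with $\beta_0>2$ and $\beta_j>1+r$ for $j\ge1$. In any equilibrium, position $i$ of a module of length $m$ satisfies*

$$\eta+q_{ij}\le\eta\Big(1-\frac2{\beta_0}\Big)^{-m}\prod_{l=1}^j\Big(1-\frac{1+r}{\nu\beta_l}\Big)^{-1} \tag{13}$$

*with $\nu=1$. If $i+j\le m$, the bound also holds with $\nu=2$.*

*Proof.* Write $y_{ij}=\eta+q_{ij}$. Set $y_{0j}=\eta$ for the dummy predecessor, which a root meets with probability one. We use $\Pr(\sigma_v=0,\sigma_{v'}=1)\ge(q_v-q_{v'})_+$ in (6).

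At level zero, this gives $\frac{\beta_0}2(y_{i0}-y_{i-1,0})\le y_{i0}$. Hence $y_{i0}\le\eta(1-2/\beta_0)^{-i}$.

At level $j\ge1$, it gives

$$\frac{\beta_j}{1+r}\Big[(y_{ij}-y_{i-1,j-1})_++(y_{ij}-y_{i+1,j-1})_+\Big]\le y_{ij},$$

where the second term is omitted when $i=m$. Keeping only the first term proves (13) with $\nu=1$, by induction on $j$.

If $i+j\le m$, both terms are present, and

$$\Big(1-\frac{1+r}{2\beta_j}\Big)y_{ij}\le\max\{y_{i-1,j-1},\,y_{i+1,j-1}\}.$$

Both index pairs on the right have sum at most $m$. Induction on $j$ proves the case $\nu=2$. ∎

### C.2 Upper bounds

Take any odd $N$ with $3\le N\le n+1$. Put $\chi=1+2\eta/\delta$, so that $1/\chi\le\ln(1+\delta/(2\eta))$. Set

$$\beta_0=8n\chi,\qquad\beta_j=8(1+r)\,2^{L-j}\chi\quad(j\ge1).$$

We have $(1-x)^{-1}\le e^{2x}$ for $0\le x\le1/2$. Lemma 7 therefore gives $\eta+q_{ij}\le\eta e^{1/\chi}\le\eta+\delta/2$. Each check involves at most two services, so the contract is reliable.

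By (12), the normalized bonuses in one period sum to at most

$$16n\chi+16(1+r)r^2N\chi\sum_{h\ge0}(2/r)^h=O(n\chi).$$

The hard commitment is thus $nc\,\lceil n/N\rceil\,O(n\chi)=O(\lceil n/N\rceil B_{\rm sep})$. Choosing $N\in\{n,n+1\}$ proves Theorem 2(a).

Every level has probability at least $1/N$, so the lottery is $N$-correlated. For $\Gamma\ge3$, choose the largest odd $N\le\min\{\Gamma,n+1\}$. For $\Gamma<3$, use StructPay's public contract, which costs at most $5\varepsilon n^3/\delta$. This proves the upper bound in Theorem 2(b).

### C.3 Lower bound

Take a reliable $\Gamma$-correlated contract. Put $T=n\bar\beta>0$ and $m=\lfloor n/2\rfloor$. For $h\ge1$, define the quantile

$$\theta_{ih}=\min\{x\ge0:\Pr(\beta_{(i,t_i)}>x)\le2^{-h}\}.$$

Integrating the decreasing quantile function over the intervals $(2^{-h-1},2^{-h})$ gives $\sum_h2^{-h}\theta_{ih}\le2\,\mathbb E\beta_{(i,t_i)}$.

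**Cascades.** For $1\le j\le m$, define a plan called *cascade $j$*. Services before $j$ always work. Service $i=j+h-1$, for $h\ge1$, works exactly when its normalized bonus exceeds $\theta_{ih}$. It therefore works with probability at most $2^{-h}$. At most $j$ services work in expectation, so the cascade has failure probability at least $1/2$.

Put

$$D_j=\sum_{h=1}^{n-j+1}2^{-h}\theta_{j+h-1,h}.$$

Since $\sum_jD_j\le2T$, at least $m/2$ cascades have $D_j\le4T/m$. Call these *good*.

**Total return of one offer.** Fix an offer $v$ of service $i$ that shirks in some good cascade. Let $h_0$ be the least $h$ such that cascade $i-h+1$ is good and $v$ shirks in it. Then

$$2^{-h_0}\beta_v\le2^{-h_0}\theta_{ih_0}\le4T/m .$$

In cascade $i-h+1$, the correlation bound gives $G_v/c\le\beta_v\Gamma(2^{-(h-1)}+2^{-(h+1)})$. Sum this over $h\ge h_0$. The total of $G_v/c$ over the good cascades in which $v$ shirks is at most

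$$5\Gamma\beta_v2^{-h_0}\le20\Gamma T/m .$$

**The witness.** Let $g\ge m/2$ be the number of good cascades. Play each with probability $\min\{1/g,\ \eta m/(20\Gamma T)\}$, and otherwise let every offer work. This random plan satisfies (5). By Lemma 5,

$$\delta\ge\min\Big\{\frac12,\ \frac{\eta m^2}{80\Gamma T}\Big\}.$$

As $\delta\le1/4$, the expected commitment $ncT$ is at least $\varepsilon nm^2/(80\Gamma\delta)$. Combining this with (8) and $B_{\rm sep}\le2n^2\varepsilon/\delta$ completes the proof of Theorem 2. ∎

## D Proof of the pay-grade law

Write $\Lambda=\ln(1+\delta/\eta)$, so that $\tau=2\Lambda/r$. The tangent to $e^x$ at $x=\ln r$, together with $r\ln r=r+1$, gives

$$rx\le1+e^x\quad\text{for all }x. \tag{14}$$

### D.1 Proof of Proposition 4

**A maximal witness.** Let $Z=\ln(1+1/\eta)$ and $z_o=0$. Consider the vectors with $z_v\in[0,Z]$ and

$$\beta_v\sum_{v'}w_{vv'}(z_v-z_{v'})_+\le\pi_v\quad\text{for all }v. \tag{15}$$

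This set is nonempty and compact. Choose $z$ in it to maximize $\sum_vz_v$. Raising one coordinate can only relax the other offers' constraints. Hence (15) is an equality whenever $z_v<Z$.

Set $q_v=\eta(e^{z_v}-1)\in[0,1]$. Since $1-e^{-x}\le x$, we have

$$(q_v-q_{v'})_+\le(\eta+q_v)(z_v-z_{v'})_+ .$$

Thus (7) holds, and Lemma 6 gives $\sum_v\pi_vq_v\le n\delta$.

**An exponential potential.** Given $H\ge0$, define

$$\lambda=\frac{2(H+1)}r,\qquad\phi_v=e^{-\lambda z_v}-e^{-\lambda Z}\in[0,1],\qquad\Phi=\sum_v\pi_v\phi_v .$$

Define $\phi_o$ by the same formula. If $\Delta=z_v-z_{v'}\ge0$, then $\phi_{v'}\ge e^{\lambda\Delta}\phi_v$. By (14),

$$\Delta\,\phi_v\le\frac{\phi_v+\phi_{v'}}{r\lambda}. \tag{16}$$

Every offer with $\beta_v\le H$ satisfies

$$\pi_v\phi_v\le H\sum_{v'}w_{vv'}(z_v-z_{v'})_+\,\phi_v ,$$

because either (15) is an equality or $\phi_v=0$.

Sum this inequality over those offers and apply (16). Each unordered pair $\{v,v'\}$ contributes in at most one direction. Each offer has total incident weight at most $2\pi_v$, and the dummy has total weight $s$. The remaining offers contribute at most $n\Pr(\beta>H)$ to $\Phi$. Hence

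$$\Phi-n\Pr(\beta>H)\le\frac H{r\lambda}(2\Phi+s)=\frac H{H+1}\Big(\Phi+\frac s2\Big).$$

Rearranging gives $\Phi/n\le(H+1)\big(\Pr(\beta>H)+s/n\big)$.

On the other hand, $\phi_v=(1+q_v/\eta)^{-\lambda}-(1+1/\eta)^{-\lambda}$ is convex and decreasing in $q_v$. Jensen's inequality and $\lambda\ge2/r$ give

$$\frac\Phi n\ge e^{-\lambda\Lambda}\Big[1-\Big(\frac{\eta+\delta}{\eta+1}\Big)^{\lambda}\Big]\ge\kappa e^{-\tau H},\qquad\kappa=e^{-\tau}\Big[1-\Big(\frac{\eta+\delta}{\eta+1}\Big)^{2/r}\Big].$$

This proves (4).

**The largest bonus.** Let $\beta^*=\max\beta$, which is positive by (8). For every offer at position $i$ within its module, set $q_v=\min\{1,\eta i/\beta^*\}$. These numbers satisfy (7).

Put $D=(1-\delta)n/(2s)$. At most $sD$ services have position at most $D$, so Lemma 6 gives

$$\delta\ge\frac{1+\delta}2\min\{1,\eta D/\beta^*\}.$$

Since $(1+\delta)/2>\delta$, this forces $\beta^*\ge\eta D$. ∎

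### D.2 Lower bound in Theorem 3

Put $I_j=\ln^{(j)}(n/s)$, with $I_0=n/s$. Constants may depend on $\eta$, $\delta$ and $K$. We must show that $\bar\beta\ge(1-o(1))I_{K-1}/\tau$, so we may assume $\bar\beta\le I_{K-1}/\tau$.

List the normalized amounts used as $h_1\le\dots\le h_K$, repeating one if necessary. Proposition 4 gives $h_K=\Omega(I_0)$.

Suppose that $h_{K-j+1}=\Omega(I_{j-1})$ for some $1\le j\le K-1$. By Markov's inequality,

$$\Pr(\beta>h_{K-j})+\frac sn\le\frac{\bar\beta}{h_{K-j+1}}+\frac1{I_0}=O\Big(\frac{I_j}{I_{j-1}}\Big).$$

Apply (4) with $H=h_{K-j}$ and take logarithms:

$$\tau h_{K-j}+\ln(1+h_{K-j})\ge I_j-\ln I_j-O(1).$$

Therefore $h_{K-j}\ge(1-o(1))I_j/\tau$. By induction, $\bar\beta\ge h_1\ge(1-o(1))I_{K-1}/\tau$. Multiplying by $n^2c$ gives the lower bound in (3). Hard commitment is at least expected commitment, so the bound covers both.

### D.3 Upper bound in Theorem 3

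Use balanced modules, and let $m=\lceil n/s\rceil$. Give each module the cyclic lottery with odd period $N\in\{m,m+1\}$. Now write $I_j=\ln^{(j)}m$ and $\omega=\sqrt{I_{K-1}}$. Fix $\gamma>0$ and choose the $K$ amounts

$$h_1=(1+\gamma)I_{K-1}/\tau,\qquad h_g=\omega I_{K-g}\quad(2\le g\le K).$$

For large $m$, the smallest of these is $h_1$, and it tends to infinity.

Put $D_0=0$ and $D_g=I_{K-g}/\ln r+2$ for $1\le g\le K-1$. Level $0$ receives $h_K$. Level $j\ge1$ receives $h_g$ when $D_{g-1}\le L-j<D_g$. This covers every level, because $r^{L-2}\le m$ implies $L-1<D_{K-1}$.

**Commitment.** For $2\le g\le K-1$, (12) shows that the amount $h_g$ has frequency $O(r^{-D_{g-1}})=O(1/I_{K-g})$. Level $0$ has frequency $2/N=O(1/I_0)$. The mean normalized bonus in one period is therefore at most $h_1+O(\omega)$.

Each module uses at most one period, and $sN\le n+2s$. The hard commitment is at most

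$$(1+\gamma+o(1))\,n^2c\,I_{K-1}/\tau .$$

**Reliability.** Apply Lemma 7 with $\nu=2$ to any service outside the last $L$ positions of its module. Using $(1+r)/\ln r=r$, we obtain at every level

$$\ln\Big(1+\frac{q_{ij}}\eta\Big)\le(1+o(1))\bigg[\frac{2m}{h_K}+\sum_{g=1}^{K-1}\frac{(1+r)(D_g+1)}{2h_g}\bigg]=\frac{\Lambda}{1+\gamma}+o(1).$$

The term $g=1$ supplies the limit, and each other term is $O(1/\omega)$. For large $m$, these services thus satisfy $q_{ij}\le\delta'$, for a constant $\delta'<\delta$.

Check $i$ fails with probability $\Pr(a_{i-1}=0)+\Pr(a_{i-1}=1,a_i=0)$, where a root's predecessor is the dummy. By (6), the second term is at most $(\eta+1)/h_1=o(1)$. The excluded services carry total weight at most $sL/n=o(1)$. The risk is therefore at most $\delta'+o(1)$, which is below $\delta$ for large $m$.

Since $\gamma>0$ was arbitrary, this proves (3). ∎
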